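\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{mathptmx}
\usepackage{natbib,amsmath,amsfonts}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\N}{{\mathbb N}}
\def\P{\mathbb P}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\var}{{\rm Var}}
\newcommand{\Pbar}{\overline\Phi}
\newcommand{\ebar}{\overline\epsilon}
\newcommand{\vbar}{\overline v}
\newcommand{\cE}{{\cal E}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}
\numberwithin{corollary}{section}
\numberwithin{example}{section}
\numberwithin{remark}{section}
\numberwithin{definition}{section}

\begin{document}

\title{On the uniform limit laws of maxima in Gaussian arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
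\maketitle

\begin{abstract}
A Gaussian triangular array with standard Normal marginals is uniformly relatively stable if its maxima concentrate on all growing subsets of its rows. We solve the corresponding problem for convergence in distribution, with no assumption on the correlations. If the affinely normalized maxima over all growing subsets converge to the same non-degenerate law, then that law is Gumbel or Normal. We determine both domains of attraction. The limit is Gumbel if and only if the average of any $n$ variables from a row has variance $o(1/\log n)$, uniformly in the choice of the variables. For this uniform mode of convergence, the classic sufficient condition of \cite{berman1964} is thus replaced by a necessary and sufficient one. For uniformly relatively stable arrays and the classic scaling, the equivalence persists when only subsets of polynomial size are considered. The main tool is a tail bound for the entries of a correlation matrix in terms of the variances of long averages.
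\end{abstract}

\section{Introduction}

Let $Z_1,Z_2,\dots$ be independent standard Normal random variables. Write $\Pbar=1-\Phi$ for their tail function and define $u_n\sim\sqrt{2\log n}$ by $n\Pbar(u_n)=1$. The maximum $M_n^*$ of the first $n$ variables obeys two limit theorems:
\begin{equation}\label{e:iid}
\frac{M_n^*}{u_n}\stackrel{\P}{\longrightarrow}1\qquad\mbox{and}\qquad u_n(M_n^*-u_n)\dto\Lambda,
\end{equation}
where $\P(\Lambda\le x)=\exp\{-e^{-x}\}$ is the Gumbel law. Both survive some dependence, and one would like to know exactly how much.

Consider a Gaussian triangular array $\cE=\{\epsilon_p(i),\ i\in[p],\ p\in\N\}$ with standard Normal marginals, where $[p]=\{1,\dots,p\}$. For $S\subset[p]$, put
$$
M_S:=\max_{i\in S}\epsilon_p(i),\qquad \ebar_S:=\frac1{|S|}\sum_{i\in S}\epsilon_p(i).
$$
Motivated by sparse support recovery, \cite{gao2020} required the first relation in \eqref{e:iid} to hold for $M_{S_p}$ along {\em every} sequence of subsets with $|S_p|\to\infty$. They called this property uniform relative stability (URS) and characterized it in terms of the covariances. \cite{kartsioukas2021} then bounded the rate of concentration. They also showed that the rate $1/\log p$ of the independent case is attained when the second relation in \eqref{e:iid} holds, but they took that relation as an assumption.

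For the second relation, the standard criterion is that of \cite{berman1964}. A stationary sequence with auto-covariance $r(k)$ has the Gumbel limit if
\begin{equation}\label{e:berman}
r(k)\log k\longrightarrow0,\quad\mbox{as }k\to\infty.
\end{equation}
Weaker and non-stationary sufficient conditions are given in Section 4.5 of \cite{leadbetter1983}, in \cite{husler1983} and in \cite{isaev2021}. In the opposite direction, \cite{mittal1975} proved that the limit is the sum of a Gumbel and a Normal variable if $r(k)\log k$ tends to a positive constant. The limit is Normal if $r(k)\log k\to\infty$ in a sufficiently regular way; see also \cite{ho1999} and \cite{li2026}. These results locate the threshold for regularly behaved covariances. They do not give a criterion for a general array.

In this paper, we obtain such a criterion for the uniform mode of convergence of \cite{gao2020}. Suppose that the affinely normalized maxima over all growing subsets converge to the same non-degenerate law. We show that this law must be Gumbel or Normal (Theorem \ref{thm:types}). Our main result, Theorem \ref{thm:gumbel}, states that the uniform Gumbel limit holds {\em if and only if}
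\begin{equation}\label{e:intro}
\var(\ebar_{S_p})\,\log|S_p|\longrightarrow0,\quad\mbox{whenever }|S_p|\to\infty.
\end{equation}
Thus, Berman's rate is the correct one, once it is imposed on {\em averages of correlations over subsets} rather than on individual correlations. No stationarity, ordering or sign condition is involved. The centering $u_{|S_p|}$ can always be used precisely when, in addition, the rows contain only boundedly many near-duplicate pairs. The Normal domain of attraction is identified in Theorem \ref{thm:normal}. Together, these results form an extremal types theorem for arbitrary Gaussian dependence, in the uniform sense.

\medskip
Condition \eqref{e:intro} involves only first powers of the correlations and allows them to cancel. The classic comparison method, in contrast, needs exponential moments of their absolute values. Proposition \ref{prop:tail} closes this gap. It shows that if long averages have small variance, then almost all entries of the correlation matrix are small, with a sub-Gaussian tail. Its proof uses dependent random choice, a technique from extremal combinatorics \citep[see][]{fox2011,kelley2023}. For the converse, we find a subset whose maximum has a Normal convolution factor, which the Gumbel law does not have.

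Some uniformity is needed for a converse: \eqref{e:intro} is not necessary for the convergence of the single sequence $M_{[p]}$ (Remark \ref{rem:single}), and we do not characterize that weaker property. Very small subsets, however, are not essential. For URS arrays and the classic scaling, Theorem \ref{thm:large} gives an equivalence that involves only subsets of size at least $p^{1-\delta}$, with $\delta$ below any prescribed level.

\medskip
{\em The paper is organized as follows.} Section \ref{sec:review} describes the statistical motivation and fixes the definitions. The possible limit laws are found in Section \ref{sec:types}. Section \ref{sec:main} states the results on the two domains of attraction, with examples and applications. The proofs of these results are in Section \ref{sec:proofs}.

\section{Limit laws of maxima and high-dimensional inference}\label{sec:review}

\subsection{The critical window in support recovery}\label{sec:support}

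Suppose that we observe $x_p(i)=\mu_p{\bf 1}\{i\in S_p\}+\epsilon_p(i)$, $i\in[p]$, where $\mu_p>0$ and the unknown support has size $|S_p|\sim p^{1-\beta}$, $\beta\in(0,1)$. Some threshold separates the support from its complement if and only if the event
\begin{equation}\label{e:event}
{\cal R}_p:=\Big\{\max_{j\notin S_p}\epsilon_p(j)+\max_{i\in S_p}(-\epsilon_p(i))<\mu_p\Big\}
\end{equation}
occurs. Under URS, the probability of this event jumps from $0$ to $1$ as $\mu_p/\sqrt{2\log p}$ crosses $1+\sqrt{1-\beta}$. This is the phase transition of \cite{gao2020}. To describe the transition itself, one needs limit laws for the maxima in \eqref{e:event}. Since the support is arbitrary, these must hold uniformly over subsets. We return to this in Corollary \ref{cor:support}.

\subsection{Uniform domains of attraction}

A sequence of sets $S_p\subset[p]$ is {\em growing} if $|S_p|\to\infty$. We often construct such sets only along a subsequence of rows. They can be completed by taking $S_p=[p]$ in the remaining rows.

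\begin{definition}
(Uniform attraction). The array $\cE$ is uniformly attracted to a non-degenerate law $G$ if, for every growing sequence $(S_p)$, there are constants $a_p>0$ and $b_p$ such that $(M_{S_p}-b_p)/a_p\dto G$. The constants may depend on the sequence.
\end{definition}

Suppressing the row, we write $R_{ij}=\cov(\epsilon_p(i),\epsilon_p(j))=\langle v_i,v_j\rangle$, where the $v_i$ are unit vectors in a Euclidean space. If $\vbar_S$ is the mean of the $v_i$, $i\in S$, then
$$
\var(\ebar_S)=\|\vbar_S\|^2=\frac1{|S|^2}\sum_{i,j\in S}R_{ij}.
$$
Define
\begin{equation}\label{e:rho}
\rho(n):=\sup\big\{\var(\ebar_S):\ p\ge n,\ S\subset[p],\ |S|=n\big\}.
\end{equation}

\begin{definition}
(Uniformly Decreasing Dependence (UDD)). The array $\cE$ is UDD if, for all $\tau>0$,
$$
N_\cE(\tau):=\sup_p\max_{i\in[p]}\big|\{j\in[p]:R_{ij}>\tau\}\big|<\infty.
$$
\end{definition}

By \cite{gao2020}, UDD is equivalent to URS. The following elementary facts are used throughout.

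\begin{lemma}\label{l:basic}
{\em (i)} Let $w_i$, $i\in S$, be vectors such that the mean of any $k$ of them has squared norm at most $\varrho$. Then the same is true of the mean of any larger number of them. For every vector $w$, fewer than $k$ indices satisfy $\langle w_i,w\rangle>\sqrt\varrho\,\|w\|$.

{\em (ii)} The function $\rho$ is non-increasing, and $\cE$ is UDD if and only if $\rho(n)\to0$. In this case, for each $\tau>0$, the number of $j$ with $|R_{ij}|>\tau$ is bounded uniformly in $i$ and $p$.
\end{lemma}
\begin{proof}
The mean over a larger set is an average of means over $k$-subsets. If $k$ vectors satisfied the stated inequality, so would their mean, contradicting the Cauchy--Schwarz inequality. This proves (i). For (ii), use
\begin{equation}\label{e:rho-N}
\rho(n)\le\tau+N_\cE(\tau)/n
\end{equation}
in one direction, and part (i) with $w=\pm v_i$ in the other. \qed
\end{proof}

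\section{On the possible limit laws}\label{sec:types}

We first show that only two types can occur. As in the study of URS by \cite{gao2020}, Ramsey's theorem supplies subsets with a simple structure.

A growing sequence $(A_p)$, defined along a subsequence of rows, is a {\em block with correlation} $r\in[0,1]$ if $|R_{ij}-r|\le|A_p|^{-4}$ for all distinct $i,j\in A_p$. Any growing sequence of subsets of a block is a block with the same correlation.

\begin{lemma}\label{l:block}
Every growing sequence contains a block, along a subsequence of rows. If $(A_p)$ is a block with correlation $r$, then $\var(\ebar_{A_p})\to r$ and
\begin{equation}\label{e:block}
M_{A_p}=\ebar_{A_p}+\sqrt{1-r}\;u_{|A_p|}+o_P(1).
\end{equation}
Moreover, $\var(\ebar_{A_p'}-\ebar_{A_p})\to0$ for all growing $A_p'\subset A_p$. If $r=0$, then $u_{|A_p|}(M_{A_p}-u_{|A_p|})\dto\Lambda$.
\end{lemma}
\begin{proof}
Let $(S_p)$ be growing. Let $C_k$ be the set of $r\in[-1,1]$ such that, for every $\delta>0$, infinitely many $S_p$ contain $k$ indices whose mutual correlations are within $\delta$ of $r$. Color each pair by its rounded correlation. Ramsey's theorem and compactness show that $C_k$ is non-empty. The sets $C_k$ are closed and decreasing, and $C_k\subset[-1/(k-1),1]$ by positive definiteness. They therefore have a common point $r\in[0,1]$, which yields a block.

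Let $k=|A_p|$. The correlation matrix on $A_p$ is within $k^{-3}$, in operator norm, of the matrix with all off-diagonal entries equal to $r$. The square roots of the two matrices are thus within $k^{-3/2}$. Hence, the variables in $A_p$ can be coupled with $\sqrt r\,Z_0+\sqrt{1-r}\,Z_i$, $i\in[k]$, so that the Euclidean norm of the error is at most $1/k$ in $L^2$. The remaining claims follow from \eqref{e:iid}. \qed
\end{proof}

\begin{theorem}\label{thm:types}
If a Gaussian array with standard Normal marginals is uniformly attracted to $G$, then $G$ is of Gumbel or Normal type. Both types occur.
\end{theorem}
\begin{proof}
The array contains a block. By Lemma \ref{l:block}, its maxima have a Gumbel limit if $r=0$ and a Normal limit if $r>0$. Now apply the convergence of types theorem. Arrays with constant correlation $r$ provide both types. \qed
\end{proof}

In particular, the mixed limits of \cite{mittal1975} are never uniform limits.

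\section{Uniform domains of attraction}\label{sec:main}

From now on, $\cE$ is a Gaussian triangular array with standard Normal marginals. When a single growing sequence is considered, $n$ stands for $|S_p|$.

\subsection{The Gumbel law}

We need two conditions. The first is a restatement of \eqref{e:intro}.

\begin{itemize}
\item[(A)] $\rho(n)\log n\to0$, as $n\to\infty$.
\item[(B)] For some $\tau<1$, the number of pairs $i<j$ in the $p$-th row with $R_{ij}>\tau$ is bounded in $p$.
\end{itemize}

The following is our main result. Its proof is deferred to Section \ref{sec:proofs}.

\begin{theorem}\label{thm:gumbel}
{\em (a)} The array $\cE$ is uniformly attracted to the Gumbel law if and only if {\em (A)} holds. In this case, one can take $a_p=1/u_n$ and $b_p=u_n+{\cal O}(1/u_n)$.

{\em (b)} We have $u_n(M_{S_p}-u_n)\dto\Lambda$ for every growing sequence if and only if {\em (A)} and {\em (B)} hold.
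\end{theorem}

The next theorem gives a sufficient condition for a single sequence of maxima. It also shows that, for UDD arrays, a converse requires only large subsets.

\begin{theorem}\label{thm:large}
Let $\cE$ be UDD.

{\em (a)} Let $(S_p)$ be growing and suppose that, for some $\eta\in(0,1)$,
$$
\max\big\{\var(\ebar_T):\ T\subset S_p,\ |T|\ge n^{1-\eta}\big\}=o(1/\log n).
$$
Then $u_n(M_{S_p}-b_p)\dto\Lambda$ for some $b_p=u_n+{\cal O}(1/u_n)$. Under {\em (B)}, one can take $b_p=u_n$.

{\em (b)} Fix $\delta_0\in(0,1]$, and call a sequence $(S_p)$ large if $|S_p|\ge p^{1-\delta}$ for some $\delta<\delta_0$ and all sufficiently large $p$. The following are equivalent.
\begin{itemize}
\item[(i)] For every large sequence, there are $b_p$ such that $u_n(M_{S_p}-b_p)\dto\Lambda$.
\item[(ii)] For every large sequence, $\var(\ebar_{S_p})\log p\to0$.
\end{itemize}
\end{theorem}

For time series, Theorem \ref{thm:gumbel} takes the following form.

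\begin{corollary}\label{cor:stationary}
Let $(X_k)$ be a stationary standard Gaussian sequence with auto-covariance $r$. Then
$$
u_{|T|}\Big(\max_{k\in T}X_k-u_{|T|}\Big)\dto\Lambda
$$
along every sequence of finite sets of times with $|T|\to\infty$ if and only if
$$
\sup_{|T|=n}\ \frac1{n^2}\sum_{j,k\in T}r(j-k)=o\Big(\frac1{\log n}\Big).
$$
\end{corollary}
\begin{proof}
Take $\epsilon_p(i)=X_i$. The last display is (A). It implies UDD, and hence $r(k)\to0$. Since $r(k)=1$ for some $k\ge1$ would make $r$ periodic, we get $\sup_{k\ge1}r(k)<1$. Thus (B) follows from (A). \qed
\end{proof}

We can also describe the critical window of Section \ref{sec:support}. It is the same as for independent noise.

\begin{corollary}\label{cor:support}
Assume {\em (A)} and {\em (B)}. Let $(S_p)$ be any supports with $|S_p|\sim p^{1-\beta}$, $\beta\in(0,1)$, and let $\mu_p=u_p+u_{|S_p|}+z/u_p$. Then
$$
\P({\cal R}_p)\longrightarrow\P\Big(\Lambda_1+\frac{\Lambda_2}{\sqrt{1-\beta}}<z\Big),
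$$
where $\Lambda_1$ and $\Lambda_2$ are independent Gumbel variables.
\end{corollary}

The following examples compare (A) with earlier conditions.

\begin{example}
{\em The packing numbers do not decide the question.}\\
The rates in \cite{kartsioukas2021} are expressed through $N_\cE(\tau)$. By \eqref{e:rho-N} and Lemma \ref{l:basic} (i), as $\tau\to0$,
$$
\tau\log N_\cE(\tau)\to0\quad\Longrightarrow\quad\mbox{(A)}\quad\Longrightarrow\quad\tau^2\log N_\cE(\tau)\to0.
$$
The first condition is a permutation-invariant form of \eqref{e:berman}. It covers power-law decay of the covariances, and logarithmic decay $(\log k)^{-\nu}$ with $\nu>1$.

No criterion based on $N_\cE$ alone can close the gap. Let $t_p=(\log(p+2))^{-3/4}$. In one array, let all correlations in the $p$-th row equal $t_p$. In another, let $\epsilon_p(1)=Z_1$ and $\epsilon_p(i)=t_pZ_1+\sqrt{1-t_p^2}\,Z_i$ for $i\ge2$. The two arrays have the same function $N_\cE$. The first violates (A). The second satisfies it, since $\var(\ebar_S)\le(t_p+1/|S|)^2+1/|S|$.
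\end{example}

\begin{example}
{\em Marginal statistics in a wide design.}\\
Let $x_1,\dots,x_p\in\{-1,1\}^d$, where $d=d_p$, and let $y$ be a standard Gaussian vector of length $d$. Put $\epsilon_p(i)=\langle x_i,y\rangle/\sqrt d$.

For {\em any} design, uniform attraction to the Gumbel law requires $d/(\log p)^2\to\infty$. Indeed, at least $\sqrt p$ of the $x_i$ agree in their first $\ell=\min\{d,\lfloor\frac12\log_2p\rfloor\}$ coordinates, and the corresponding average has variance at least $\ell/d$.

For almost every design with independent uniform signs, this requirement is also sufficient. Fix $S$ with $|S|=n$. Then $\var(\ebar_S)=\sum_{l\le d}\xi_l^2/(nd)$, where the $\xi_l$ are independent normalized sums of $n$ signs, so that $\E\exp\{\xi_l^2/4\}\le\sqrt2$. By Markov's inequality,
$$
\var(\ebar_S)\le\frac2n+\frac{12\log p}d
$$
fails with probability at most $p^{-3n}$. A union bound over $S$ and the Borel--Cantelli lemma give (A). In comparison, the largest correlation is of order $\sqrt{(\log p)/d}$, so the requirement $\max_{i\ne j}|R_{ij}|\log p\to0$ would need $d/(\log p)^3\to\infty$.
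\end{example}

\begin{remark}[On the role of uniformity]\label{rem:single}
Let the first $\lfloor p/\log p\rfloor$ variables of the $p$-th row, $p\ge3$, have common correlation $1/\sqrt{\log p}$, and let all other pairs be independent. This array is UDD and violates (A). By the union bound, the correlated part does not affect the limit of the full maximum, so $u_p(M_{[p]}-u_p)\dto\Lambda$. The limit for a single sequence of subsets can therefore conceal a strongly dependent part of the array.
\end{remark}

\subsection{The Normal law}

Write $\ebar_p:=\ebar_{[p]}$ for the row mean and $r_p:=\var(\ebar_p)$. Uniformly Normal limits come from a single common factor.

\begin{theorem}\label{thm:normal}
The array $\cE$ is uniformly attracted to the Normal law if and only if the following three conditions hold.
\begin{itemize}
\item[(N1)] $\liminf_{p\to\infty}r_p>0$.
\item[(N2)] $\var(\ebar_{S_p}-\ebar_p)\to0$ for every growing sequence $(S_p)$.
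\item[(N3)] $\max_{i\in[p]}\var(\epsilon_p(i)-\ebar_p)\to0$ along every subsequence on which $r_p\to1$.
\end{itemize}
In this case, $M_{S_p}-\E M_{S_p}-\ebar_p\to0$ in $L^2$ for every growing sequence.
\end{theorem}

Condition (N3) is vacuous unless the rows degenerate. It prevents an isolated variable from competing with a large group of nearly identical ones.

\section{Technical proofs}\label{sec:proofs}

The asymptotic statements below remain valid along subsequences of rows. The letters $c$ and $C$ denote positive constants, which do not depend on $p$ and may change from line to line. The standard Normal density is denoted by $\phi$.

\subsection{From long averages to individual correlations}

Lemma \ref{l:basic} (i) shows that if long averages have variance at most $\varrho$, then most correlations are at most $\sqrt\varrho$. Under (A), this gives only $o(1/\sqrt{\log n})$, which is not enough. The next result improves the typical size to $\varrho+\sqrt{\varrho/L}$, where $L$ will be of order $\log n$.

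\begin{proposition}\label{prop:tail}
Let $A$ and $B$ be subsets of a row, and let $\varrho,L>0$. Suppose that $\var(\ebar_T)\le\varrho$ whenever $T\subset A$ and $|T|\ge e^{-L}|A|$, and whenever $T\subset B$ and $|T|\ge e^{-L}|B|$. Let $I$ and $J$ be independent and uniform on $A$ and $B$. Then, for all $t\ge3\varrho$,
$$
\P(|R_{IJ}|\ge t)\le6\exp\Big\{-\frac{Lt^2}{3\varrho+2t^2}\Big\}.
$$
\end{proposition}
\begin{proof}
We bound $\pi:=\P(R_{IJ}\ge t)$ by half of the right-hand side. The lower tail is treated in the same way, with $-v_j$ in place of $v_j$ for $j\in B$. We may assume that $\pi\ge2e^{-L}$. By Lemma \ref{l:basic} (i), for every fixed vector $w$,
\begin{equation}\label{e:cap}
\P\big(\langle v_I,w\rangle>\sqrt\varrho\,\|w\|\big)\le e^{-L}.
\end{equation}

For $i\in A$, let $B_i:=\{j\in B:R_{ij}\ge t\}$. Let $A':=\{i\in A:|B_i|\ge\pi|B|/2\}$. Since $\pi\le|A'|/|A|+\pi/2$, we have $|A'|\ge\pi|A|/2$. Put $m:=\lceil3\varrho/t^2\rceil$. We compare two laws for $(I,J_1,\dots,J_m)\in A\times B^m$. Under $\P$, all indices are independent and uniform. Under $\mathbb Q$, the index $I$ is uniform on $A'$ and, given $I$, the $J_l$ are independent and uniform on $B_I$. Then
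\begin{equation}\label{e:density}
\frac{d\mathbb Q}{d\P}\le\Big(\frac2\pi\Big)^{m+1}.
\end{equation}

Let $W:=v_{J_1}+\dots+v_{J_m}$ and consider the event $F:=\{\langle v_I,W\rangle>\sqrt\varrho\,\|W\|\}$. Under $\P$, the vector $W$ is independent of $I$, so $\P(F)\le e^{-L}$ by \eqref{e:cap}.

Under $\mathbb Q$, we always have $\langle v_I,W\rangle\ge mt$. Also $|B_I|\ge e^{-L}|B|$, so that
$$
\E_{\mathbb Q}\big[\|W\|^2\,\big|\,I\big]=m+m(m-1)\|\vbar_{B_I}\|^2\le m+m^2\varrho.
$$
By Markov's inequality, with $\mathbb Q$-probability at least $1/2$,
$$
\varrho\|W\|^2\le2m\varrho+2m^2\varrho^2\le\Big(\frac23+\frac29\Big)m^2t^2<m^2t^2.
$$
Hence $\mathbb Q(F)\ge1/2$. In view of \eqref{e:density}, we obtain $1/2\le(2/\pi)^{m+1}e^{-L}$, and so $\pi\le2\sqrt2\,e^{-L/(m+1)}$. It remains to note that $m+1\le2+3\varrho/t^2$. \qed
\end{proof}

\subsection{Sufficient conditions for the Gumbel limit}

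For a standard Normal pair $(U,V)$ with correlation $r$, let
$$
\Delta(x,y;r):=\big|\P(U>x,V>y)-\Pbar(x)\Pbar(y)\big|=\Big|\int_0^r\phi_s(x,y)\,ds\Big|,
$$
where $\phi_s$ is the bivariate Normal density with correlation $s$. Clearly, $\Delta(x,y;r)\le\Pbar(x)$. Since $x^2-2sxy+y^2\ge(1-|s|)(x^2+y^2)$, we also have, for $|r|<1$,
\begin{equation}\label{e:Delta}
\Delta(x,y;r)\le\frac{|r|}{\sqrt{1-r^2}}\,\phi(x)\phi(y)\exp\Big\{\frac{|r|}{1+|r|}\cdot\frac{x^2+y^2}2\Big\}.
\end{equation}

We use the normal comparison inequality in the following form. Let $X$ be a Gaussian vector with standard Normal marginals and correlations $R_{ij}$, and let its indices be partitioned into groups $K$. Then
\begin{equation}\label{e:comparison}
\Big|\P(X_i\le x_i\mbox{ for all }i)-\prod_K\P(X_i\le x_i,\ i\in K)\Big|\le\sum\Delta(x_i,x_j;R_{ij}),
\end{equation}
where the sum is over pairs in different groups. This is obtained in the proof of Theorem 4.2.1 of \cite{leadbetter1983}. One multiplies the correlations between groups by $s\in[0,1]$ and bounds the derivative in $s$ by $\sum|R_{ij}|\phi_{sR_{ij}}(x_i,x_j)$. Singular matrices are covered by continuity.

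\begin{lemma}\label{l:weak}
Let $n\ge2$ and $\eta\in(0,1)$. Suppose that the assumptions of Proposition \ref{prop:tail} hold with $L=\eta\log n$ and $\varrho\le1/4$. Let $x,y\in[1,2\sqrt{\log n}]$ satisfy $|A|\Pbar(x)\le K_0$ and $|B|\Pbar(y)\le K_0$. Then, with $\kappa:=\varrho\log n$,
$$
\sum_{i\in A,\ j\in B:\ |R_{ij}|\le\sqrt\varrho}\Delta(x,y;R_{ij})\le C\sqrt\kappa\,e^{C\kappa},
$$
where $C$ depends only on $\eta$ and $K_0$.
\end{lemma}
\begin{proof}
Let $Y:=|R_{IJ}|{\bf 1}\{|R_{IJ}|\le\sqrt\varrho\}\log n$. By \eqref{e:Delta} and the Mills ratio bound $\phi(x)\le2x\Pbar(x)$, $x\ge1$, the sum is at most $CK_0^2\,\E[Ye^{4Y}]$. Proposition \ref{prop:tail}, applied for $t\le\sqrt\varrho$, gives
$$
\P(Y\ge s)\le6\exp\{-\eta s^2/(5\kappa)\},\quad s\ge3\kappa.
$$
Thus $Y\le3\kappa+\sqrt\kappa\,Y'$, where $Y'\ge0$ and $\P(Y'\ge s)\le6e^{-\eta s^2/5}$ for $s>0$. It follows that $\E Y^2\le C(\kappa+\kappa^2)$ and $\E e^{8Y}\le Ce^{C\kappa}$. The Cauchy--Schwarz inequality completes the proof. \qed
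\end{proof}

Next, we isolate the near-duplicate variables. Let $\cE$ be UDD. By Lemma \ref{l:basic} (ii), there is an integer $D$ that bounds the number of $j$ with $|R_{ij}|>1/2$, for all $i$ and $p$. Set $\tau_*:=1-1/(2D^2)$. Join two indices of $S_p$ if $|R_{ij}|>\tau_*$, and call the connected components {\em clusters}.

Each cluster has at most $D$ elements. To see this, use the pseudo-metric $\min_\pm\|v_i\pm v_j\|=\sqrt{2-2|R_{ij}|}$, in which every edge is shorter than $1/D$. A connected set of $D+1$ indices would have diameter less than $1$. All its correlations would then exceed $1/2$ in absolute value, contradicting the choice of $D$.

\begin{lemma}\label{l:pairs}
Let $\cE$ be UDD, $(S_p)$ growing and $\eta\in(0,1)$. Let $0<\varrho_p\to0$ be such that $\var(\ebar_T)\le\varrho_p$ for all $T\subset S_p$ with $|T|\ge n^{1-\eta}$. Put $\kappa_p:=\varrho_p\log n$. If $x=x_p$ is such that $n\Pbar(x)$ is bounded away from $0$ and $\infty$, then
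$$
\sum\Delta(x,x;R_{ij})\le C\sqrt{\kappa_p}\,e^{C\kappa_p}+o(1),
$$
where the sum is over pairs of indices of $S_p$ in different clusters.
\end{lemma}
\begin{proof}
For large $p$, we have $1\le x\le\sqrt{2\log n}$ and $\phi(x)^2\le Cn^{-2}\log n$. The pairs with $|R_{ij}|\le\sqrt{\varrho_p}$ are covered by Lemma \ref{l:weak}, with $A=B=S_p$.

By Lemma \ref{l:basic} (i), at most $2n^{2-\eta}$ pairs have $\sqrt{\varrho_p}<|R_{ij}|\le\eta/4$. By \eqref{e:Delta}, each contributes at most $Cn^{-2+\eta/2}\log n$, so their total vanishes.

By UDD, only ${\cal O}(n)$ pairs have $\eta/4<|R_{ij}|\le\tau_*$. Each contributes at most $Cn^{-2/(1+\tau_*)}\log n$, so their total vanishes too. There are no other pairs in different clusters. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:large} (a)]
For $x>0$, let $H(x):=\sum_K\P(M_K>x)$, where the sum is over the clusters of $S_p$. We have
\begin{equation}\label{e:H-bounds}
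n\Pbar(x)/D\le H(x)\le n\Pbar(x).
\end{equation}
Lemma \ref{l:pairs} applies with $\kappa_p\to0$, and $\P(M_K>x)\le D\Pbar(x)$ for each cluster. Hence, by \eqref{e:comparison}, whenever $x=u_n+{\cal O}(1/u_n)$,
\begin{equation}\label{e:exp-H}
\P(M_{S_p}\le x)=e^{-H(x)}+o(1).
\end{equation}

We now study $H$. Delete repeated variables from each cluster, so that its maximum is attained at an almost surely unique index. For $i,j\in K$, write $\epsilon_p(j)=R_{ij}\epsilon_p(i)+Y_j$, where the $Y_j$ are independent of $\epsilon_p(i)$. Given $\epsilon_p(i)=y>0$, the index $i$ attains $M_K$ if and only if $Y_j\le y(1-R_{ij})$ for all $j\in K$. The probability of this event is $\gamma(yC_i)$, where $\gamma$ is a standard Gaussian measure in dimension at most $D$ and $C_i$ is a convex set containing the origin. By inclusion and a change of variables,
$$
\gamma(yC_i)\le\gamma(syC_i)\le s^D\gamma(yC_i),\quad s\ge1.
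$$
Summing over $i$, we get $H(x)=\int_x^\infty\phi(y)Q(y)\,dy$, where $Q(y)\le Q(sy)\le s^DQ(y)$ for $s\ge1$. Consequently, $H(x)=(1+o(1))Q(x)\Pbar(x)$ as $x\to\infty$, with an error term that depends only on $D$.

Choose $b_p$ with $H(b_p)=1$. By \eqref{e:H-bounds}, $b_p=u_n+{\cal O}(1/u_n)$. For fixed $z$, we have $Q(b_p+z/u_n)/Q(b_p)\to1$, and therefore $H(b_p+z/u_n)\to e^{-z}$. The Gumbel limit follows from \eqref{e:exp-H}.

Suppose now that (B) holds, with $\tau\ge0$. By Bonferroni's inequality,
$$
1\ge H(u_n)\ge1-\sum\P\big(\epsilon_p(i)>u_n,\ \epsilon_p(j)>u_n\big),
$$
where the sum is over at most $Dn$ pairs lying in a common cluster. A pair with $R_{ij}\le\tau$ contributes at most $\Pbar(u_n\sqrt{2/(1+\tau)})=o(1/n)$. The other pairs are bounded in number and contribute at most $1/n$ each. Thus $H(u_n)\to1$, which forces $u_n(b_p-u_n)\to0$. \qed
\end{proof}

\subsection{Necessary conditions for the Gumbel limit}

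We begin by converting a long average of large variance into a Normal convolution factor.

\begin{lemma}\label{l:factor}
{\em (i)} Let $S$ be a subset of a row with $\var(\ebar_S)\ge\sigma^2>0$, and let $h\in(0,1]$. There are a set $S'\subset S$ with $|S'|\ge\sigma h|S|/4$, a number $s\ge\sigma/2$, a standard Normal variable $Z$ and a variable $Y$ independent of $Z$, such that
$$
|M_{S'}-sZ-Y|\le h|Z|.
$$

{\em (ii)} Suppose that $M_p=s_pZ_p+Y_p+o_P(s_p)$, where $s_p>0$ and $Z_p$ is standard Normal and independent of $Y_p$. If $(M_p-b_p)/a_p\dto\Lambda$, then $s_p/a_p\to0$.
\end{lemma}
\begin{proof}
{\em Part (i).} Let $Z:=\ebar_S/\sqrt{\var(\ebar_S)}$ and $t_i:=\cov(\epsilon_p(i),Z)\le1$. The mean of the $t_i$ over $S$ is at least $\sigma$, so at least $\sigma|S|/2$ of them lie in $[\sigma/2,1]$. Cover this range by at most $2/h$ intervals $[s,s+h]$ with $s\ge\sigma/2$. Let $S'$ correspond to the most populated interval, and put $Y:=\max_{i\in S'}(\epsilon_p(i)-t_iZ)$.

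{\em Part (ii).} Otherwise, $a_p/s_p\to a\in[0,\infty)$ along a subsequence. The characteristic function of $(M_p-b_p)/s_p$ has modulus at most $e^{-t^2/2}+o(1)$. Hence $|\E e^{{\rm i}ta\Lambda}|\le e^{-t^2/2}$ for all $t$. This is false for $a=0$. It is also false for $a>0$ and large $t$, because $|\E e^{{\rm i}t\Lambda}|^2=|\Gamma(1-{\rm i}t)|^2=\pi t/\sinh(\pi t)$. \qed
\end{proof}

The scale $a_p$ in Theorem \ref{thm:gumbel} is arbitrary, so we must rule out that it is large enough to hide this factor. We combine a second moment estimate with the convexity of Gaussian quantiles, which is used in a similar way by \cite{paouris2018} and \cite{chen2026}.

\begin{lemma}\label{l:scale}
Under the assumptions of Lemma \ref{l:pairs}, suppose that $(M_{S_p}-b_p)/a_p\dto\Lambda$. Then $a_p\le C\sqrt{1+\kappa_p}/u_n$ for all large $p$.
\end{lemma}
\begin{proof}
Write $u=u_n$ and $M=M_{S_p}$. Let $N$ be the number of $i\in S_p$ with $\epsilon_p(i)>u$, so that $\E N=1$. The pairs within clusters, including the diagonal, contribute at most $D$ to $\E N^2$. By Lemma \ref{l:pairs}, the other pairs contribute at most $Ce^{C\kappa_p}$. Therefore,
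\begin{equation}\label{e:second}
\P(M>u)\ge\frac{(\E N)^2}{\E N^2}\ge ce^{-C\kappa_p}.
\end{equation}

Define $q$ by $\P(M\le q(z))=\Phi(z)$. By the inequality of \cite{ehrhard1983}, the function $t\mapsto\Phi^{-1}(\P(M\le t))$ is concave, and so $q$ is convex. By \eqref{e:second}, we have $q(z_0)\ge u$ for $z_0:=C_1\sqrt{1+\kappa_p}$, where $C_1\ge1$ is a large constant. The union bound and the inequality $\Pbar(u+t)\le e^{-ut}\Pbar(u)$, $t\ge0$, give
$$
\Pbar(2z_0)\le n\Pbar(q(2z_0))\le\exp\{-u(q(2z_0)-u)\}.
$$
Thus $q(2z_0)\le u+Cz_0^2/u$. By convexity,
$$
q(1)-q(0)\le\frac{q(2z_0)-q(z_0)}{z_0}\le\frac{Cz_0}u.
$$
Finally, $(q(1)-q(0))/a_p$ converges to the difference of two distinct quantiles of $\Lambda$, which is positive. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:gumbel}]
If (A) holds, then $\cE$ is UDD, and Theorem \ref{thm:large} (a) applies to every growing sequence with $\eta=1/2$. This proves the `if' direction of both parts.

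\smallskip
{\em Necessity of (A).} Let $\cE$ be uniformly attracted to the Gumbel law. We first show that $\rho(n)\to0$. If not, there are sets $S$ of size $n\to\infty$ with $\var(\ebar_S)\ge c$. Lemma \ref{l:factor} (i), with $h=n^{-1/2}$, gives growing sets $S'$ with $s\ge\sqrt c/2$. Since $\var(M_{S'})\le1$ by the Gaussian Poincar\'e inequality, the corresponding scales $a_p$ are bounded. This contradicts Lemma \ref{l:factor} (ii). Hence $\cE$ is UDD.

Suppose now that (A) fails. We select sizes at which $\rho$ varies moderately. Let $f(j):=\rho(2^{2^j})$. As $\rho$ is non-increasing, there are arbitrarily large $j_0$ with $2^{j_0}f(j_0)\ge c$. For each of them, let $j$ maximize $4^jf(j)$ over $0\le j\le j_0$. Since $f\le1$, we have $4^j\ge c2^{j_0}$, so $j\to\infty$ with $j_0$. Moreover, $f(j-1)\le4f(j)$ and $2^jf(j)\ge2^{j_0}f(j_0)\ge c$. With $n:=2^{2^j}$, we thus have, along a sequence $n\to\infty$,
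\begin{equation}\label{e:peak}
\rho(n)\log n\ge c\qquad\mbox{and}\qquad\rho(\sqrt n)\le4\rho(n).
\end{equation}

Choose $S$ with $|S|=n$ and $\var(\ebar_S)\ge\rho(n)/2$. Apply Lemma \ref{l:factor} (i) with $h=1/\log n$. The resulting set $S'$ has size $m\ge cn/(\log n)^{3/2}$, while $s\ge\sqrt{\rho(n)/8}$ and $h=o(s)$. Let $a_p$ be the scale in the Gumbel limit for $M_{S'}$. For large $n$, we have $m^{2/3}\ge\sqrt n$. Lemma \ref{l:scale} therefore applies to $S'$ with $\eta=1/3$ and $\varrho_p=\rho(\sqrt n)$. By \eqref{e:peak},
$$
a_p\le C\Big(\frac1{\log m}+\rho(\sqrt n)\Big)^{1/2}\le C\sqrt{\rho(n)}\le Cs.
$$
This again contradicts Lemma \ref{l:factor} (ii).

\smallskip
{\em Necessity of (B) in part (b).} We already know that $\cE$ is UDD. If (B) fails, then for every $m\ge2$ some row has at least $2Dm$ pairs with $R_{ij}>1-m^{-2}$. Each index belongs to fewer than $D$ of these pairs, so we can select $m$ disjoint ones. Let $S$ be their union and let $u:=u_{2m}$. For each selected pair $(U,V)$,
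$$
\P(\max\{U,V\}>u)\le\P(U>u-m^{-1/2})+\P(V-U>m^{-1/2})=\frac{1+o(1)}{2m}.
$$
Hence $\limsup\P(M_S>u)\le1/2<1-e^{-1}=\P(\Lambda>0)$, a contradiction. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:large} (b)]
Let $|S_p|\ge p^{1-\delta}$ with $0<\delta<\delta_0$, and fix $\delta'\in(\delta,\delta_0)$.

Assume (ii). Choosing the worst subset in each row shows that $\var(\ebar_T)=o(1/\log p)$ uniformly over $|T|\ge p^{1-\delta'}$. For small $\eta>0$, we have $n^{1-\eta}\ge p^{1-\delta'}$, and part (a) gives (i).

Conversely, suppose that $\var(\ebar_{S_p})\ge c/\log p$ along a subsequence. Lemma \ref{l:factor} (i), with $h=1/\log p$, gives sets $S'$ that eventually have size at least $p^{1-\delta'}$. For these sets, $h=o(s)$ and $s\,u_{|S'|}$ is bounded away from zero. By Lemma \ref{l:factor} (ii), statement (i) fails. \qed
\end{proof}

\begin{proof}[Corollary \ref{cor:support}]
Let $A:=S_p$ and $B:=[p]\setminus S_p$. By Theorem \ref{thm:gumbel} (b) and symmetry, each of the variables
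$$
u_{|A|}\Big(\max_{i\in A}(-\epsilon_p(i))-u_{|A|}\Big)\qquad\mbox{and}\qquad u_p(M_B-u_p)
$$
converges in distribution to $\Lambda$. Since $u_{|A|}/u_p\to\sqrt{1-\beta}$, it suffices to show that they are asymptotically independent.

Apply \eqref{e:comparison} with the two groups $A$ and $B$, at levels $x=u_{|A|}+{\cal O}(1/u_p)$ and $y=u_p+{\cal O}(1/u_p)$. Let $k:=\lceil p^{\min\{\beta,1-\beta\}/2}\rceil$ and $\varrho:=\rho(k)=o(1/\log p)$. The pairs with $|R_{ij}|\le\sqrt\varrho$ contribute $o(1)$, by Lemma \ref{l:weak} with $n=p$ and $\eta=(1-\beta)/4$; the change of sign on $A$ does not affect that lemma. By Lemma \ref{l:basic} (i), there are at most $2k|A|$ other pairs. Each contributes at most $\Pbar(y)={\cal O}(1/p)$, and $k|A|/p\to0$. \qed
\end{proof}

\subsection{The Normal limit}

\begin{proof}[Theorem \ref{thm:normal}]
{\em Sufficiency.} Let $W_i:=\epsilon_p(i)-\ebar_p$ and $M^W:=\max_{i\in S_p}W_i$, so that $M_{S_p}=\ebar_p+M^W$. By (N1), it suffices to prove that $\var(M^W)\to0$. Passing to a subsequence, assume that $r_p\to r$. If $r=1$, the claim follows from (N3) and the Poincar\'e inequality $\var(M^W)\le\max_i\var(W_i)$.

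Let $r<1$. By (N2), the variance of the mean of $k$ of the $W_i$ tends to zero as $k\to\infty$, uniformly over subsets and rows. Since $\var(W_i)\le4$, Lemma \ref{l:basic} (i) shows that for each $\tau>0$ there is an $N(\tau)$ bounding the number of $j$ with $\cov(W_i,W_j)>\tau$. Also by (N2),
$$
\frac1n\sum_{i\in S_p}\var(W_i)=1-2\cov(\ebar_{S_p},\ebar_p)+r_p\longrightarrow1-r.
$$
Thus, a positive proportion of the $W_i$ have variance at least $(1-r)/2$. Among them, we can select a growing number with mutual covariances at most $(1-r)/4$. Sudakov's minoration gives $\E M^W\to\infty$. As $\var(M^W)\le4$, we get $M^W\to\infty$ in probability.

Delete repeated variables, let $I$ be the index attaining $M^W$, and put $P_i:=\P(I=i)$. For every $x$, we have $P_i\le\P(W_i\ge x)+\P(M^W<x)$. Hence $\max_iP_i\to0$.

We finish with the hypercontractive argument of \cite{chatterjee2014}; see also \cite{tanguy2015}. Let $I^t$ be the maximizing index for $tW+\sqrt{1-t^2}\,W'$, where $W'$ is an independent copy of $W$. The Gaussian variance identity and hypercontractivity state that
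\begin{gather*}
\var(M^W)=\int_0^1\sum_{i,j}\cov(W_i,W_j)\,\P(I=i,I^t=j)\,dt,\\
\P(I=i,I^t=j)\le(P_iP_j)^{1/(1+t)}.
\end{gather*}
Split the sum according to whether $\cov(W_i,W_j)\le\tau$. For the other pairs, use $2(P_iP_j)^{1/(1+t)}\le P_i^{2/(1+t)}+P_j^{2/(1+t)}$. This yields
$$
\var(M^W)\le\tau+4N(\tau)\int_0^1\big(\max_iP_i\big)^{(1-t)/(1+t)}\,dt.
$$
Let $p\to\infty$ and then $\tau\to0$.

\medskip
{\em Necessity.} We use the following fact. If $(U,V)$ is a centered Gaussian pair with $\var(U-V)>0$, then $\max\{U,V\}$ is non-degenerate and not Normal. Indeed, let $\sigma$ be the larger standard deviation. For $t>0$, the tail of the maximum lies between $\Pbar(t/\sigma)$ and $2\Pbar(t/\sigma)$. A Normal law with such a tail has mean zero, whereas $\E\max\{U,V\}=\E|U-V|/2>0$.

Let $\cE$ be uniformly attracted to the Normal law, and let $(A_p)$ be a block with correlation $r$. By Lemma \ref{l:block} and the convergence of types theorem, $r>0$. We prove three claims, all along the rows of this block.

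\smallskip
{\em Claim 1. If $r=1$, then $\max_{j\in[p]}\var(\epsilon_p(j)-\ebar_{A_p})\to0$.} Otherwise, for suitable $j_p$ and along a subsequence, $(\ebar_{A_p},\epsilon_p(j_p))$ converges in law to a pair $(U,V)$ with $\var(U-V)>0$. By \eqref{e:block}, the maximum over $A_p\cup\{j_p\}$ converges in law to $\max\{U,V\}$, a contradiction.

\smallskip
{\em Claim 2. If $(B_p)$ is another block in these rows, then $\var(\ebar_{A_p}-\ebar_{B_p})\to0$.} Let $r'$ be its correlation. If $r=1$ or $r'=1$, use Claim 1. Otherwise, recall that $u_{k+1}-u_k\to0$. We can therefore choose $t_p\to\infty$ and growing subsets $A_p'\subset A_p$, $B_p'\subset B_p$ such that
$$
\sqrt{1-r}\;u_{|A_p'|}=t_p+o(1)\qquad\mbox{and}\qquad\sqrt{1-r'}\;u_{|B_p'|}=t_p+o(1).
$$
By Lemma \ref{l:block},
$$
M_{A_p'\cup B_p'}-t_p=\max\{\ebar_{A_p},\ebar_{B_p}\}+o_P(1).
$$
If the claim failed, this would have a non-degenerate, non-Normal limit along a subsequence.

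\smallskip
{\em Claim 3. For every growing sequence, $\var(\ebar_{S_p}-\ebar_{A_p})\to0$.} Suppose that $\|\vbar_{S_p}-\vbar_{A_p}\|\ge\delta>0$ along a subsequence. Let $\theta_p$ be the unit vector in the direction of this difference. At least $\delta|S_p|/4$ indices $i\in S_p$ satisfy $\langle v_i-\vbar_{A_p},\theta_p\rangle\ge\delta/2$. By Lemma \ref{l:block}, these indices contain a block $(B_p)$. Then $\|\vbar_{B_p}-\vbar_{A_p}\|\ge\delta/2$, contradicting Claim 2.

\smallskip
Claim 3 applies in particular to $S_p=[p]$. Hence $r_p\to r>0$ and $\var(\ebar_{S_p}-\ebar_p)\to0$ along the rows of the block. If $r=1$, Claim 1 also gives $\max_j\var(\epsilon_p(j)-\ebar_p)\to0$. Since every subsequence of rows contains a block, none of (N1), (N2) and (N3) can fail along a subsequence. \qed
\end{proof}

\end{document}
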